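\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\D}{\mathcal{D}}
\newcommand{\Db}{\bar{\mathcal{D}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\gs}{\mathsf{g}}
\newcommand{\eps}{\varepsilon}

\title{Control of stickiness in mean-field crowd dynamics:\\
an entropy inequality in place of Girsanov's theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper treats sticky reflected stochastic differential equations (SDE) with
boundary diffusion in which the stickiness of the wall is controlled and depends
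on the crowd. The domain is bounded and smooth, the drift is bounded, and the
stickiness is bounded above and below. No Girsanov transformation can change the
stickiness. We prove a substitute: a dimension-free bound on the relative entropy
of the positions at finitely many times, valid for all adapted controls. A change
of stickiness made $\tau$ time units before the next observation costs its square
times $\tau^{-1/2}$, and this exponent is optimal. If the coefficients are
$C^{1,1}$ functions of a bounded measurable pair interaction and the initial
positions are i.i.d., then $k$ out of $N$ pedestrians, observed at $M$ equidistant
times, are within $O(k\sqrt M/N)$ of their mean-field limit in total variation. In
an example the two laws become singular whenever $k\sqrt M/N\to\infty$. We also
show that the optimal social cost of $N$ pedestrians converges to the value of a
mean-field type control problem at the rate $N^{-1/2}\log N$, which is optimal up
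to the logarithm. Here the velocity is affine and the cost is convex in the
control, and the data are measurable in space and Lipschitz, not necessarily
convex, in finitely many averages over the crowd.
\end{abstract}

\section{Introduction}

A pedestrian who has reached a wall stays there for a while, and decides when to
leave. The decision depends on the crowd: it is harder to step away from a wall
that many others are pressed against. In the model of Aurell and Djehiche
\cite{AD}, pedestrians follow sticky reflected SDEs with boundary diffusion, and
both control and interaction enter through a change of measure. The rate at which
the wall is left is therefore a fixed constant. The concluding section of
\cite{AD} proposes to let the pedestrians control it, and points out that the
method of that paper cannot do so. The obstacle is that a path reveals the
stickiness in force during its time at the wall, so different stickiness cannot
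give equivalent laws. This paper develops a replacement for the change of measure,
and determines what remains of the microscopic interpretation of the model.

\subsection{Interacting diffusions with sticky boundaries}

Sticky reflected Brownian motion has no strong solution \cite{EP}, so all
equations below are understood in the weak sense. The process with boundary
diffusion on a smooth domain is constructed in \cite{GV}. For interaction in the
drift, \cite{AD} proves well-posedness, a maximum principle and, using
\cite{La18}, propagation of chaos in total variation on path space under a fixed
closed-loop control. Convergence of the optimal $N$-pedestrian cost is not treated
there.

Sticky particles that interact at the boundary go back to Graham \cite{Gr88,Gr95}
and Graham and M\'etivier \cite{GM}. These works have no control, and prove
propagation of chaos in the sense of weak convergence. Stationary mean-field games
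on networks with given stickiness at the vertices are studied in \cite{BC}.

\subsection{Entropy methods and rates of convergence}

For interaction in the drift, the relative entropy of all $N$ particles with
respect to independent copies of the limit stays bounded \cite{JW}. Lacker
\cite{La23} found the sharp order $k^2/N^2$ for the paths of $k$ particles, and
Arnese and Lacker \cite{AL} extended it to smooth nonlinear interactions. When path
laws are singular, one can still compare time marginals. This is done for
different diffusion matrices in \cite{BRS,RW}. Grass, Guillin and Poquet
\cite{GGP}, building on \cite{Wa}, obtain the order $k^2/N^2$ at a fixed time for a
sufficiently weak interaction in the diffusion matrix. These results concern spaces
without boundary and use derivatives of the diffusion matrix. A change of
stickiness is a change of boundary condition, and under an optimal control it need
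not be continuous in any variable.

Rates of convergence for nonconvex mean-field control are proved in \cite{DDJ,Mu},
for control of the drift, without boundary, and with costs that are at least
Lipschitz in the Wasserstein distance. The fraction of the crowd standing at the
wall is not continuous in that distance.

\subsection{Synopsis}

Let $\D$ be a bounded smooth domain with boundary $\Gamma$, outward normal $n$,
tangential projection $\pi$ and mean curvature $\kappa$, and let
$\sigma:=1_\D I+1_\Gamma\pi$. We consider $N$ pedestrians in $\Db$,
\begin{equation}\label{eq:sys}
 dX^i_t=\Big(v^i_t-\tfrac12(1_\Gamma\kappa n)(X^i_t)\Big)dt+\sigma(X^i_t)dB^i_t,
 \qquad v^i_t=\sigma(X^i_t)\beta^i_t-\theta^i_t\,(1_\Gamma n)(X^i_t).
\end{equation}
The drift $\beta^i$ and the \emph{release rate} $\theta^i$ are adapted processes
with $|\beta^i|\le\Lambda$ and $1/\Lambda\le\theta^i\le\Lambda$. The model of
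\cite{AD} has $\theta^i\equiv1/(2\gamma)$, where $\gamma$ is the stickiness.

Let $\mu_t$ be the law at time $t$ of one pedestrian whose velocity is a measurable
feedback $b(t,x)$ obeying the same bounds. The simplest case of our main result,
Theorem~\ref{thm:entropy}, is
\begin{equation}\label{eq:intro}
 H\big(\Law(\X_t)\,|\,\mu_t^{\otimes N}\big)\le
 H\big(\Law(\X_0)\,|\,\mu_0^{\otimes N}\big)
 +C\sum_{i=1}^N\int_0^t\frac{E|v^i_s-b(s,X^i_s)|^2}{\sqrt{t-s}}\,ds,
\end{equation}
where $\X=(X^1,\dots,X^N)$, $H$ is relative entropy, and $C$ depends only on $\D$,
$\Lambda$ and the time horizon.

The idea is as follows. Let $Q_{s,t}$ be the transition operator of the reference
dynamics. For a change of drift one follows $\log Q_{s,t}\Phi$ along the controlled
path, and the It\^o correction absorbs the extra drift. This fails at the wall,
where there is no normal noise. We follow instead
\[
 Q_{s,m(s)}\log Q_{m(s),t}\Phi ,
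\]
where $m(s)\in(s,t)$ runs ahead of $s$ but more slowly. The It\^o correction is then
collected at time $m(s)$. By that time a pedestrian at the wall is in the interior
with probability of order $\sqrt{t-s}$, and this accounts for the weight in
\eqref{eq:intro}. Interpolations of the form $Q\log Q$ are classical in
Bakry--\'Emery theory and in proofs of log-Harnack inequalities \cite{BGL}. The
gradient bound usually supplied by curvature is replaced here by
Proposition~\ref{prop:grad}.

\subsection{Paper contribution and outline}

Besides the entropy inequality, we prove the following for i.i.d.\ initial
positions.
\begin{itemize}
\item Let drift and release rate be $C^{1,1}$ functions of a bounded measurable
pair interaction of any strength. The entropy of $k$ pedestrians observed at $M$
equidistant times, relative to the mean-field limit, is $O(k^2M/N^2)$
(Theorem~\ref{thm:chaos}).
\item The threshold $k\sqrt M\asymp N$ is sharp (Theorem~\ref{thm:sharp}). In
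particular, the path-space convergence of \cite[Thm.~3]{AD} can fail for a single
pedestrian once the stickiness depends on the crowd.
\item A planner with full information controls drift and release rate. If the
velocity is affine and the cost convex in the control, and the data are Lipschitz
in finitely many crowd averages, then the optimal cost converges at the rate
$N^{-1/2}\log N$. Optimal mean-field controls satisfy a Pontryagin-type principle
(Theorem~\ref{thm:control}).
\end{itemize}
No continuity of the coefficients in time or space is assumed. Our setting is
narrower than that of \cite{AD} in that the boundary is $C^\infty$ rather than
$C^2$, and the coefficients depend on current positions and on averages over the
crowd rather than on paths and general functionals of the law.

Section~\ref{sec:prel} collects background. Section~\ref{sec:sde} proves
well-posedness and the entropy inequality. Section~\ref{sec:mf} treats the
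mean-field limit and optimal control, and Section~\ref{sec:ex} contains two
examples.

\section{Preliminaries}\label{sec:prel}

The set $\D\subset\R^d$, $d\ge2$, is bounded, open and connected. Its boundary
$\Gamma$ is $C^\infty$ and may have several components. We write $\Sigma$ for
surface measure, $dy$ for Lebesgue measure on $\D$, $\pi=I-nn^*$,
$\kappa=\operatorname{div}_\Gamma n$ and $\delta(x)=\operatorname{dist}(x,\Gamma)$.
The length $\rho(x,y)$ of a shortest path in $\Db$ is comparable to $|x-y|$, and
$\rho(x,y)/|x-y|\to1$ uniformly as $|x-y|\to0$. The latter is also true of the
intrinsic distance on $\Gamma$.

The horizon $T>0$ and the bound $\Lambda\ge1$ are fixed, and $\|\cdot\|$ is the
supremum norm. Unless otherwise stated, the positive constants $c,C$ depend only on
$\D,T,\Lambda$ and, from Section~\ref{sec:mf} on, on the bounds and dimensions in
the assumptions. In particular they do not depend on the number of pedestrians or
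observations.

\subsection{Probability metrics and integral inequalities}

We write $d_{TV}(P,P')=2\sup_A|P(A)-P'(A)|$ and use the standard facts
\begin{equation}\label{eq:DV}
 d_{TV}^2\le2H,\qquad
 H(P|P')=\sup_\Phi\Big\{\int\log\Phi\,dP-\log\int\Phi\,dP'\Big\},\qquad
 P(A)\le\frac{H(P|P')+\log2}{\log(1/P'(A))}.
\end{equation}
On a product space the supremum may be restricted to strictly positive finite
linear combinations of indicators of rectangles. For an exchangeable law $P$ of
$N$ variables, the entropy of one marginal relative to $\mu$ is at most
$H(P|\mu^{\otimes N})/N$.

``Gr\"onwall's lemma'' includes the following two statements about nonnegative
functions on $[0,T]$. If $y$ and $a$ are integrable and
$y(t)\le a(t)+C\int_0^t(t-s)^{-1/2}y(s)ds$, then
$y(t)\le a(t)+C'\int_0^t(t-s)^{-1/2}a(s)ds$, by iteration. If $y$ is bounded, $a$
is constant and
\[
 y(t)\le a+C\int_0^t\big(\chi(s)+(t-s)^{-1/2}\big)y(s)\,ds,
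\]
then $y\le C'a$, where $C'$ depends only on $C$, $T$ and $\int_0^T\chi$. To see
this, cut $[0,T]$ into boundedly many intervals on each of which the kernel has
integral at most $1/(2C)$.

\subsection{Boundary diffusion without release}

Let $S_\tau$ be the semigroup of the process that is a Brownian motion in $\D$
until it hits $\Gamma$, and a Brownian motion on $\Gamma$ ever after. Its generator
is $L^0=\frac121_\D\Delta+\frac121_\Gamma\Delta_\Gamma$. We need three classical
estimates for $0<\tau\le T$. Put $\omega_\tau=\min(1,\delta/\sqrt\tau)$.

First, the Dirichlet heat kernel of $\D$ satisfies \cite{Zh,So}
\begin{equation}\label{eq:dir}
 c\,e^{-C|x-y|^2/\tau}\le
 \frac{\tau^{d/2}p^\D_\tau(x,y)}{\omega_\tau(x)\omega_\tau(y)}
 \le C e^{-c|x-y|^2/\tau}.
\end{equation}
Second, on each component of $\Gamma$, the same two bounds hold for
$\tau^{(d-1)/2}p^\Gamma_\tau(x,y)$, where $p^\Gamma$ is the heat kernel of $\Gamma$
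\cite{LY}. Third, for bounded Borel $\varphi$, the function $S_\tau\varphi$ solves
the heat equation on $\Gamma$, and it solves the heat equation in $\D$ with these
boundary values. Interior Schauder estimates on $\Gamma$, followed by Schauder
estimates for the Dirichlet problem \cite[Ch.~IV]{LSU}, show that it is smooth on
$(0,\infty)\times\Db$ and that
\begin{equation}\label{eq:schauder}
 \tau^{j+l/2}|\partial_\tau^j\nabla^lS_\tau\varphi(x)|
 \le C_{j,l}\sup\{|S_{\tau'}\varphi(x')|:\ \tau/2\le\tau'\le\tau,\
 |x'-x|\le\sqrt\tau\}.
\end{equation}

For a small constant $c_0>0$ define
\[
 \gs_\tau(x)=\tau^{-d/2}e^{-c_0|x|^2/\tau},\qquad
 \nu_\tau(dy)=dy+\sqrt\tau\,\Sigma(dy),\qquad
 G_\tau(x,dy)=\gs_\tau(x-y)\nu_\tau(dy).
\]
The total mass of $G_\tau(x,\cdot)$ is bounded. Gradients of kernels are taken in
$x$, and $|\cdot|$ denotes the variation measure.

\begin{lemma}\label{lem:S}
If $c_0$ is small enough, then
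\begin{equation}\label{eq:S}
 \big(S_\tau+\sqrt\tau|\nabla S_\tau|\big)(x,dy)\le
 Ce^{-c_0|x-y|^2/\tau}\gs_\tau(x-y)\big(\omega_\tau(y)dy+\sqrt\tau\,\Sigma(dy)\big).
\end{equation}
Moreover, for $0<r<\tau\le T$,
\begin{equation}\label{eq:conv}
 G_rG_{\tau-r}\le C\sqrt{\frac\tau{\tau-r}}\,G_\tau,\qquad
 \int_0^\tau r^{-1/2}G_r|\nabla S_{\tau-r}|\,dr\le CG_\tau .
\end{equation}
\end{lemma}

\begin{proof}
Let $r'=\tau-r$. Completing the square gives
$\gs_r(x-z)\gs_{r'}(z-y)=\gs_\tau(x-y)\gs_{rr'/\tau}(z-z_0)$ with $z_0$ independent
of $z$. The last factor has integral at most $C$ over $\D$ and at most
$C\sqrt{\tau/(rr')}$ over $\Gamma$. This proves the first bound in \eqref{eq:conv}.

Put $\psi_x(r)=\delta(x)r^{-3/2}e^{-c_0\delta(x)^2/r}$. Then
$\int_0^\infty\psi_x\le C$ and $\psi_x(r)\le C/r$. The joint density of the time
and place at which Brownian motion from $x\in\D$ hits $\Gamma$ is
$-\frac12\partial_{n(z)}p^\D_r(x,z)\le C\psi_x(r)\sqrt r\,\gs_r(x-z)$, by
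\eqref{eq:dir}. Integrating against
$p^\Gamma_{r'}(z,y)\le C\sqrt{r'}\gs_{r'}(z-y)$ shows that $S_\tau(x,\cdot)$ has
$\Sigma$-density at most $C\sqrt\tau\,\gs_\tau(x-y)$ on $\Gamma$. On $\D$ its
density is $p^\D_\tau(x,y)$. With \eqref{eq:schauder} this gives \eqref{eq:S} after
decreasing $c_0$.

For $z\in\Gamma$ and $y\in\D$ we have
$\omega_{r'}(y)e^{-c_0|z-y|^2/r'}\le r'\psi_y(r')$. Integrating separately over
$z\in\D$ and $z\in\Gamma$, we get
\[
 G_r|\nabla S_{r'}|(x,dy)\le C\big(r'^{-1/2}+\sqrt\tau\,\psi_y(r')\big)G_\tau(x,dy).
\]
Multiply by $r^{-1/2}$ and integrate, using $\psi_y(r')\le C/\tau$ for $r<\tau/2$
and $\int\psi_y\le C$ for $r>\tau/2$.
\end{proof}

\section{Sticky reflected SDEs with variable stickiness}\label{sec:sde}

\subsection{Existence and uniqueness}

\begin{definition}
The set of admissible velocities at $x\in\Db$ is
\[
 \mathcal A(x)=\{\sigma(x)\beta-\theta(1_\Gamma n)(x):\ |\beta|\le\Lambda,\
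 1/\Lambda\le\theta\le\Lambda\}.
\]
An \emph{$N$-system} is a filtered probability space with an $Nd$-dimensional
Brownian motion $(B^1,\dots,B^N)$, continuous adapted $\Db$-valued processes $X^i$,
and progressively measurable $v^i_t\in\mathcal A(X^i_t)$, such that \eqref{eq:sys}
holds.
\end{definition}

Any $k$ pedestrians of an $N$-system form a $k$-system. For $N=1$, $\beta=0$ and
constant $\theta$, a system exists from every starting point \cite{GV}; see also
\cite[Sect.~3]{AD}. This is the only existence result that we import. In the next
two statements $S$ stands for $S^{\otimes N}$, and constants may depend on $N$.

\begin{lemma}\label{lem:ito}
Let $\varphi$ and $F$ be Borel functions on $\Db^N$ and $[0,t)\times\Db^N$ such that
$\varphi$ and $\sqrt{t-r}\,F(r,\mathbf x)$ are bounded. Let
$w(s)=S_{t-s}\varphi+\int_s^tS_{r-s}F(r)dr$. Then $w(s)\in C^1(\Db^N)$ for $s<t$,
and every $N$-system satisfies
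\begin{equation}\label{eq:ito}
 \varphi(\X_t)+\int_s^tF(r,\X_r)dr=w(s,\X_s)
 +\sum_i\int_s^t\nabla_iw(r,\X_r)\cdot\big(v^i_rdr+\sigma(X^i_r)dB^i_r\big).
\end{equation}
The sum of the stochastic integrals is a bounded martingale. If $F=0$, it is
bounded by $C\|\varphi\|$.
\end{lemma}

\begin{proof}
By \eqref{eq:schauder}, $(\tau,x)\mapsto S_\tau(x,\cdot)$ is smooth in total
variation norm. Hence so are its tensor powers, and
$\|\nabla_iS_\tau\varphi\|\le C\tau^{-1/2}\|\varphi\|$. This gives $w(s)\in C^1$.
For $\phi\in C^2(\Db)$, It\^o's formula and the identity
$\Delta_\Gamma\phi=\operatorname{tr}(\pi\nabla^2\phi)-\kappa\,\partial_n\phi$ give
\[
 d\phi(X^i)=L^0\phi\,dt+\nabla\phi\cdot(v^idt+\sigma dB^i).
\]
For $F=0$ and continuous $\varphi$, we apply It\^o's formula in this way to
$w(r,\X_r)$ and let $r\uparrow t$. This proves \eqref{eq:ito}, and the identity
itself bounds the martingale by $C\|\varphi\|$.

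Under a bounded pointwise limit of functions $\varphi$, the gradients converge
pointwise and all terms other than the martingale converge boundedly. So the
martingales converge in $L^2$, and It\^o's isometry identifies the limit. Thus the
case $F=0$ holds for all bounded Borel $\varphi$. Finally, apply this case to
$F(r)$ with terminal time $r$ and integrate in $r$. The stochastic Fubini theorem
applies because $\int\|F(r)\|dr<\infty$.
\end{proof}

\begin{proposition}\label{prop:wp}
Let $b^i(t,\mathbf x)\in\mathcal A(x_i)$, $i\le N$, be Borel. For every initial law
there is an $N$-system with $v^i_t=b^i(t,\X_t)$. It is unique in law and Markov.
Its transition operators $Q_{s,t}$ satisfy
$\|\nabla_iQ_{s,t}\varphi\|\le C(t-s)^{-1/2}\|\varphi\|$. For every $N$-system, with
arbitrary velocities $v^i$, and every bounded Borel $\varphi$,
\begin{equation}\label{eq:duh}
 \varphi(\X_t)=Q_{s,t}\varphi(\X_s)+\sum_i\int_s^t\nabla_iQ_{r,t}\varphi(\X_r)\cdot
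 \Big(\big(v^i_r-b^i(r,\X_r)\big)dr+\sigma(X^i_r)dB^i_r\Big).
\end{equation}
\end{proposition}

\begin{proof}
Define signed kernels by
\begin{equation}\label{eq:dyson}
 Q=\sum_{j\ge0}Q^{(j)},\qquad Q^{(0)}_{s,t}=S_{t-s},\qquad
 Q^{(j+1)}_{s,t}=\int_s^tS_{r-s}\sum_ib^i(r)\cdot\nabla_iQ^{(j)}_{r,t}\,dr .
\end{equation}
By induction, $\|\nabla Q^{(j)}_{s,t}\varphi\|\le C_j(t-s)^{(j-1)/2}\|\varphi\|$,
where $C_{j+1}/C_j$ is a constant times the beta integral
$\mathrm B(\frac12,\frac{j+1}2)$ and so tends to $0$. Hence the series converges,
and $w(s)=Q_{s,t}\varphi$ has the form in Lemma~\ref{lem:ito} with
$F=\sum_ib^i\cdot\nabla_iw$. By Gr\"onwall's lemma it is the only such function, so
$Q_{s,r}Q_{r,t}=Q_{s,t}$. Lemma~\ref{lem:ito} gives \eqref{eq:duh}. When $v^i=b^i$,
it follows that $E[\varphi(\X_t)|\mathcal F_s]=Q_{s,t}\varphi(\X_s)$. This proves
uniqueness and the Markov property.

For existence, Girsanov's theorem reduces the problem to
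$b^i=-\theta^i(t,\mathbf x)(1_\Gamma n)(x_i)$, with a Borel map
$\theta:[0,T]\times\Db^N\to[1/\Lambda,\Lambda]^N$. It suffices to show that
$Q_{s,t}(\mathbf x,\cdot)$ is a probability measure and that, for smooth $\varphi$,
\begin{equation}\label{eq:mp}
 \int|\mathbf y-\mathbf x|^4Q_{s,t}(\mathbf x,d\mathbf y)\le C(t-s)^2,\qquad
 Q_{s,t}\varphi=\varphi+\int_s^tQ_{s,r}\sum_i(L^0_i+b^i(r)\cdot\nabla_i)\varphi\,dr .
\end{equation}
Indeed, Kolmogorov's theorems then give a continuous Markov process that solves
the martingale problem, and hence the SDE.

Suppose that $\theta$ is continuous. Freeze it at the points of a time grid and
concatenate solutions with constant release rates, starting from $(s,\mathbf x)$.
The laws being concatenated are measurable in their parameters, by uniqueness and
\eqref{eq:dyson}. As the mesh tends to $0$, $v^i_r-b^i(r,\X_r)\to0$ in probability.
By \eqref{eq:duh}, the time-$t$ laws converge in total variation to
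$Q_{s,t}(\mathbf x,\cdot)$, which therefore has the required properties. These
properties persist under pointwise limits of $\theta$, by dominated convergence in
\eqref{eq:dyson} and \eqref{eq:mp}. So they hold for all Borel $\theta$.
\end{proof}

\subsection{A gradient estimate at the wall}

From now on $Q_{s,t}$ is the transition operator of one pedestrian with a Borel
feedback $b(t,x)\in\mathcal A(x)$. By uniqueness, the operator for
$b^i(t,\mathbf x)=b(t,x_i)$ is $Q_{s,t}^{\otimes N}$. In this subsection
$\tau=t-s$, and $q_{s,t}(x,y)$ is the density of $Q_{s,t}(x,\cdot)$ on $\D$. Bounds
on it hold for every $x$ and almost every $y$.

\begin{lemma}\label{lem:near}
For $J=0,1,2$,
\begin{equation}\label{eq:rem}
 \sum_{j\ge J}\big(|Q^{(j)}_{s,t}|+\sqrt\tau\,|\nabla Q^{(j)}_{s,t}|\big)
 \le C\tau^{J/2}G_\tau .
\end{equation}
For every $A\ge1$ there are $c_A,\tau_A>0$ such that, if $\tau\le\tau_A$ and
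$|x-y|\le A\sqrt\tau$, then
\begin{equation}\label{eq:near}
 q_{s,t}(x,y)\ge c_A\tau^{(1-d)/2},\qquad\text{and}\qquad
 q_{s,t}(x,y)\ge c_A\tau^{-d/2}\quad\text{if }\delta(x),\delta(y)\ge\sqrt\tau .
\end{equation}
\end{lemma}

\begin{proof}
We claim that the $j$th term in \eqref{eq:rem} is at most $C_j\tau^{j/2}G_\tau$.
For $j=0$ this follows from \eqref{eq:S}, and for $j=1$ from the second bound in
\eqref{eq:conv}. For $j\ge1$, the first bound in \eqref{eq:conv} gives the induction
step with $C_{j+1}=C\,\mathrm B(\frac12,\frac j2)C_j$. Summing proves
\eqref{eq:rem}. The second bound in \eqref{eq:near} follows from \eqref{eq:dir} and
\eqref{eq:rem} with $J=1$.

Let $x\in\Gamma$. Then $S_\tau(x,\D)=0$. As $p^\D_r(\cdot,y)$ vanishes on $\Gamma$,
its gradient there is normal. By \eqref{eq:dir} and $\theta\ge1/\Lambda$, the
density of $Q^{(1)}_{s,t}(x,\cdot)$ at $y\in\D$ is at least
\[
 c\int_0^\tau\!\!\int_\Gamma p^\Gamma_{\tau-r}(x,z)\,\omega_r(y)\,r^{-(d+1)/2}
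 e^{-C|z-y|^2/r}\,\Sigma(dz)\,dr .
\]
Restrict the integral to $\delta(y)^2/(4A^2)\le r\le\delta(y)^2/(2A^2)$, which
implies $r\le\tau/2$, and to $z$ within $\sqrt r$ of the point of $\Gamma$ nearest
to $y$. The result is at least
$c_A\tau^{(1-d)/2}\int dr/r=c_A\tau^{(1-d)/2}\log2$. The terms with $j\ge2$
contribute $O(\tau^{1-d/2})$. This proves the first bound for $x\in\Gamma$.

Next let $\delta(x)\le(A+1)\sqrt\tau$. By the exterior ball condition,
$S_{\tau/2}(x,\Gamma)\ge c_A$. By \eqref{eq:S} and \eqref{eq:rem}, for a large
$A'$ and small $\tau$ we get
$Q_{s,s+\tau/2}(x,\Gamma\cap B(x,A'\sqrt\tau))\ge c_A/2$. Now use the previous case
on the second half of $[s,t]$. Finally, if $\delta(x)>(A+1)\sqrt\tau$, the second
bound applies and implies the first.
\end{proof}

In the next lemma it matters that twice the exponent $0.4$ exceeds the exponent
$0.6$, and that the lower bound loses only one factor $\sqrt\tau$.

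\begin{lemma}\label{lem:far}
There is $\tau_0>0$ such that for $\tau\le\tau_0$ and $x\in\Db$,
\begin{align}
 |\nabla Q_{s,t}|(x,dy)&\le C\tau^{-(d+1)/2}e^{-0.4\rho(x,y)^2/\tau}\nu_\tau(dy),
 \label{eq:up}\\
 q_{s,t}(x,y)&\ge c\,\tau^{(1-d)/2}e^{-0.6\rho(x,y)^2/\tau}.\label{eq:low}
\end{align}
\end{lemma}

\begin{proof}
Let $X$ be the process started from $(s,x)$.

\emph{Upper bound.} Let $\ell=R\sqrt\tau\le\max\rho$. Extend $\rho(x,\cdot)$ to a
neighborhood of $\Db$ by nearest-point projection, and mollify it at scale $c\ell$.
For small $c$ the result $\phi$ satisfies $|\phi-\rho(x,\cdot)|\le\ell/200$,
$|\nabla\phi|\le1.01$ and $|\nabla^2\phi|\le C/\ell$ on $\Db$. The drift of
$\phi(X)$ contributes at most $C\tau/\ell$, which is below $\ell/100$ for large
$R$. The exponential martingale inequality then gives
\[
 P(\rho(x,X_t)\ge R\sqrt\tau)\le\exp\Big(-\frac{0.98^2R^2}{2\cdot1.01^2}\Big)
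 \le e^{-0.47R^2}.
\]
Hence $Ee^{0.45\rho(x,X_t)^2/\tau}\le C$, for every starting point and time
interval. Choose $A$ so that
\[
 0.4\rho(x,y)^2\le A\rho(x,z)^2+0.45\rho(z,z')^2+A\rho(z',y)^2
\]
for all $x,y,z,z'$. Write
$\nabla Q_{s,t}=(\nabla Q_{s,s+h})Q_{s+h,t-h}Q_{t-h,t}$ with $h=\eps\tau$. For a
small fixed $\eps$, \eqref{eq:rem} gives
\[
 \int e^{A\rho(x,z)^2/\tau}|\nabla Q_{s,s+h}|(x,dz)\le C\tau^{-1/2},\qquad
 e^{A\rho(z',y)^2/\tau}Q_{t-h,t}(z',dy)\le C\tau^{-d/2}\nu_\tau(dy).
\]
Multiplying the three estimates proves \eqref{eq:up}.

\emph{Lower bound.} Now put $R=\rho(x,y)/\sqrt\tau$ and $h=\tau/100$. Let $\gamma$
be a curve of length $\ell\le1.01\rho(x,y)+C\sqrt\tau$, traversed at constant speed
during an interval of length at least $0.98\tau$. Let $\tilde P$ be the Girsanov
transform that gives $B$ the drift $\dot\gamma$ on that interval. Chebyshev's
inequality for the exponent in $dP/d\tilde P$ shows that an event of
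$\tilde P$-probability at least $c$ has $P$-probability at least
\begin{equation}\label{eq:steer}
 c'\exp\big(-\ell^2/(1.96\tau)-C\ell/\sqrt\tau\big)\ge c''e^{-0.55R^2}.
\end{equation}

We first steer through the interior. The map
$z\mapsto z+(2\sqrt h-\delta(z))_+\nabla\delta(z)$ retracts $\Db$ onto
$\{\delta\ge2\sqrt h\}$ and increases lengths by a factor of at most $1+C\sqrt h$.
Let $\gamma$ be the image of a shortest path from $x$ to $y$, with endpoints
$x',y'$, traversed during $[s+h,t-h]$. By \eqref{eq:near},
$X_{s+h}\in B(x',\sqrt h/2)$ with probability at least $c\sqrt\tau$, and at least
$c$ if $\delta(x)\ge\sqrt h$. Under $\tilde P$, the process $X-\gamma$ is a Brownian
motion with bounded drift until $X$ hits $\Gamma$. It therefore stays in
$B(0,\sqrt h)$ with probability at least $c$, and then $X$ does not hit $\Gamma$.
Applying \eqref{eq:steer}, and \eqref{eq:near} on $[t-h,t]$, we obtain
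\[
 q_{s,t}(x,y)\ge c\,\tau^{(j-d)/2}e^{-0.55R^2},
\]
where $j$ is the number of the two endpoints $x,y$ at which $\delta<\sqrt h$. This
proves \eqref{eq:low} if $j\le1$. It also proves it if $\rho(x,y)\ge r_0$ for a
fixed $r_0>0$, since then $\sqrt\tau\ge ce^{-0.05R^2}$.

In the remaining case we steer along the wall. If $r_0$ and $\tau_0$ are small, the
points of $\Gamma$ nearest to $x$ and $y$ are joined by a curve
$\gamma\subset\Gamma$ of length at most $1.01\rho(x,y)+C\sqrt\tau$. Traverse it
during $[s,t-h]$. Since $n(\gamma)\cdot\dot\gamma=0$ and $n$ is Lipschitz,
$|\sigma(X)\dot\gamma-\dot\gamma|\le C|\dot\gamma||X-\gamma|$. So under $\tilde P$
the drift of $X-\gamma$ is bounded by $C+C|\dot\gamma||X-\gamma|$. As
$\int|\dot\gamma|\le C$, Gr\"onwall's and Doob's inequalities give
$\tilde P(|X_{t-h}-y|\le A\sqrt h)\ge1/2$ for a constant $A$. We conclude by
\eqref{eq:steer} and one application of \eqref{eq:near}.
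\end{proof}

\begin{proposition}\label{prop:grad}
For $0<t-s\le\tau_0$ and $\varphi\in C^1(\Db)$,
\begin{equation}\label{eq:grad}
 |\nabla Q_{s,t}\varphi|^2\le\frac C{\sqrt{t-s}}\,
 Q_{s,t}\big(1_\D|\nabla\varphi|^2\big)\quad\text{on }\Db .
\end{equation}
\end{proposition}

\begin{proof}
Fix $x$. Put $r=\sqrt\tau$, $R_z=\rho(x,z)/r$ and
$\mathcal I=r^{-d}\int_\D|\nabla\varphi(y)|^2e^{-0.6R_y^2}dy$. Let $\varphi_z$ be the
mean of $\varphi$ over $B(z,r)\cap\D$. The Poincar\'e and trace inequalities on a
cube, transferred by boundary charts and scaling, give
\[
 r^{-d}\int_{B(z,2r)}|\varphi-\varphi_z|\,d\nu_\tau
 \le Cr\Big(r^{-d}\int_{B(z,Cr)\cap\D}|\nabla\varphi|^2dy\Big)^{1/2}
 \le Cr\,e^{0.3(R_z+C)^2}\sqrt{\mathcal I}
\]
for $z\in\Db$. The same bound holds for $|\varphi_z-\varphi_{z'}|$ when
$|z-z'|\le r$. Chaining along a shortest path from $x$ to $z$, we get
\[
 r^{-d}\int_{B(z,r)}|\varphi-\varphi_x|\,d\nu_\tau
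 \le Cr(1+R_z)e^{0.3(R_z+C)^2}\sqrt{\mathcal I}.
\]
Let $z$ run through a maximal $r$-separated subset of $\Db$. At most $C(1+R)^d$ of
these points have $R_z\le R$. Since $\nabla Q_{s,t}$ annihilates constants,
\eqref{eq:up} yields
\[
 |\nabla Q_{s,t}\varphi(x)|\le C\sqrt{\mathcal I}\sum_z(1+R_z)\,
 e^{0.3(R_z+C)^2-0.4(R_z-C)_+^2}\le C\sqrt{\mathcal I}.
\]
By \eqref{eq:low}, $\mathcal I\le C\tau^{-1/2}Q_{s,t}(1_\D|\nabla\varphi|^2)(x)$.
\end{proof}

\subsection{The entropy inequality}

Fix $t\le T$. Pedestrian $i$ is observed at the times in a finite set
$\mathcal T_i\subset[0,t]$ that contains $t$. Write
$O(\X)=(X^i_r:\ i\le N,\ r\in\mathcal T_i)$. For $s<t$, let
$\bar s_i=\min\{r\in\mathcal T_i:r>s\}$ be the next observation time of pedestrian
$i$. Let $\mathcal G_s$ be generated by $\X_s$ and the observations made up to time
$s$.

\begin{theorem}\label{thm:entropy}
Let $b(t,x)\in\mathcal A(x)$ be Borel, and let $\mathbf Y$ consist of $N$
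independent pedestrians with feedback $b$ and initial law $\mu_0$. Then every
$N$-system satisfies
\begin{multline}\label{eq:entropy}
 H\big(\Law O(\X)\,|\,\Law O(\mathbf Y)\big)\le
 H\big(\Law(\X_0)\,|\,\mu_0^{\otimes N}\big)\\
 +C\sum_{i=1}^N\int_0^t
 \frac{E\big|E[v^i_s-b(s,X^i_s)\,|\,\mathcal G_s]\big|^2}{\sqrt{\bar s_i-s}}\,ds,
\end{multline}
where $C$ depends only on $\D$, $T$ and $\Lambda$.
\end{theorem}

\begin{proof}
Let $\Phi$ be a strictly positive finite combination of indicators of rectangles in
the observation space. For a vector of times $m=(m_1,\dots,m_N)$ let
\[
 Z_m=E\big[\Phi(O(\mathbf Y))\,\big|\,Y^i_r:\ r\le m_i,\ i\le N\big].
\]
We use the everywhere defined version given by the kernels $Q$. Put
$\vartheta=\min(1/2,\tau_0/(2T))$, $m_i(s)=s+\vartheta(\bar s_i-s)$ for $s<t$, and
$m_i(t)=t$. Each $m_i$ is increasing.

\emph{Step 1: between observations.} Let $s_0<s_1$ be consecutive points of
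$\{0\}\cup\bigcup_i\mathcal T_i$. The $\bar s_i$ are constant on $[s_0,s_1)$. For $r$
in this interval, $Z_{m(r)}$ is a function of the observations $o$ up to time $s_0$
and of the positions $Y^i_{m_i(r)}$. It has the form
\[
 Z_{m(r)}(o,\cdot)=\Big(\bigotimes_iQ_{m_i(r),\bar s_i}\Big)\Phi_o,
\]
where $\Phi_o$ is a finite sum of products of bounded functions and
$\min\Phi\le\Phi_o\le\max\Phi$. In particular it is $C^1$ in the positions. For
$s_0\le s\le r<s_1$ define
\[
 \mathbf Q_{s,r}=\bigotimes_iQ_{s,m_i(r)},\qquad
 F_{s,r}=\mathbf Q_{s,r}\log Z_{m(r)}(o,\cdot),\qquad W(s,r)=E[F_{s,r}(\X_s)],
\]
where in $W$ we substitute the observations of $\X$ for $o$.

We have $F_{s,r}=Q^{\otimes N}_{s,s'}F_{s',r}$ for $s\le s'\le r$, and
$\nabla_iF_{s,r}(\X_s)$ is $\mathcal G_s$-measurable. So \eqref{eq:duh} shows that
$W$ is absolutely continuous in $s$, with
\[
 \partial_sW=\sum_iE\big[\eta^i_s\cdot\nabla_iF_{s,r}(\X_s)\big],\qquad
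 \eta^i_s:=E[v^i_s-b(s,X^i_s)\,|\,\mathcal G_s].
\]
Next, start $\mathbf Y$ from any point at time $s$. Then $r\mapsto Z_{m(r)}$ is a
finite sum of products of independent continuous martingales. By \eqref{eq:duh} for
each factor, and since $\dot m_i=1-\vartheta$, its bracket has density
$(1-\vartheta)\sum_i|\sigma\nabla_iZ_{m(r)}|^2$. It\^o's formula for the logarithm
shows that $W$ is absolutely continuous in $r$, with
\[
 \partial_rW=-\frac{1-\vartheta}2\sum_iE[I_i(\X_s)],\qquad
 I_i:=\mathbf Q_{s,r}\big|\sigma\nabla_i\log Z_{m(r)}\big|^2 .
\]
Suppose that $r-s\le\tau_0/2$. Then
$\vartheta(\bar s_i-s)\le m_i(r)-s\le\tau_0$. Proposition~\ref{prop:grad} in the
$i$th variable and Jensen's inequality in the others give
$|\nabla_iF_{s,r}|^2\le C(\bar s_i-s)^{-1/2}I_i$. By Young's inequality,
\begin{equation}\label{eq:W}
 (\partial_s+\partial_r)W\le\mathcal C(s):=
 C\sum_i\frac{E|\eta^i_s|^2}{\sqrt{\bar s_i-s}}\qquad\text{a.e.}
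\end{equation}
Both partial derivatives are bounded when $r$ stays away from $s_1$, so $W$ is
locally Lipschitz. Integrate \eqref{eq:W} along the line $r=s+\eps$ for almost every
small $\eps>0$, and let $\eps\to0$. We get
\[
 W(s,s)\le W(s_0,s_0)+\int_{s_0}^s\mathcal C,\qquad s_0\le s<s_1 .
\]

\emph{Step 2: across an observation.} Define $F_{s_1,s_1}$ and $W(s_1,s_1)$ from the
next interval, or by $F_{t,t}=\log\Phi$ if $s_1=t$. The observations made at $s_1$
are coordinates of the current position, so $F_{s_1,s_1}$ is a bounded function of
$o$ and that position. For $s<s_1$ we have $m(s)\le m(s_1)$ coordinatewise, and so
$Z_{m(s)}$ is a conditional expectation of $Z_{m(s_1)}$. By Jensen's inequality,
$F_{s,s}\ge Q^{\otimes N}_{s,s_1}F_{s_1,s_1}$. Hence \eqref{eq:duh} gives
\[
 W(s_1,s_1)\le W(s,s)+C_{N,\Phi}\sqrt{s_1-s}.
\]
Let $s\uparrow s_1$ and sum over the intervals. This yields
$E\log\Phi(O(\X))\le W(0,0)+\int_0^t\mathcal C$.

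Finally, Jensen's inequality and \eqref{eq:DV} give
\[
 W(0,0)\le E\log Z_0(\X_0)\le
 H\big(\Law(\X_0)\,|\,\mu_0^{\otimes N}\big)+\log E\Phi(O(\mathbf Y)).
\]
Taking the supremum over $\Phi$ proves \eqref{eq:entropy}.
\end{proof}

\section{The mean-field limit and mean-field type optimal control}\label{sec:mf}

From now on the initial positions are i.i.d.\ with an arbitrary law $\mu_0$ on
$\Db$.

\subsection{Microscopic interpretation of the mean-field equation}

\begin{assumption}\label{as:lip}
The function $K:\Db\times\Db\to\R^{d'}$ is bounded and Borel. The function
$b(t,x,z)\in\mathcal A(x)$ is Borel, and Lipschitz in $z\in\R^{d'}$ uniformly in
$(t,x)$.
\end{assumption}

The interacting system and the mean-field equation are \eqref{eq:sys} with the
respective velocities
\begin{equation}\label{eq:mf}
 v^i_t=b\Big(t,X^i_t,\frac1N\sum_{j=1}^NK(X^i_t,X^j_t)\Big),\qquad
 v_t=b\Big(t,Y_t,\int K(Y_t,y)\mu_t(dy)\Big),\quad\mu_t=\Law(Y_t).
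\end{equation}
The first is well posed by Proposition~\ref{prop:wp}, and exchangeable by
uniqueness. The second is well posed too. Indeed, insert two measurable flows
$\mu,\mu'$ in the velocity. By \eqref{eq:duh}, the resulting laws at time $t$ are at
distance at most $C\int_0^t(t-s)^{-1/2}d_{TV}(\mu_s,\mu'_s)ds$, so an iterate of
this map on flows is a contraction. Let $Q$ be the transition operator for the
feedback defined by the fixed point.

For $M\ge1$, let $P^{N,k}_M$ be the law of $(X^i_{jT/M}:\ i\le k,\ 0\le j\le M)$, and
let $P_M$ be the law of $(Y_{jT/M}:\ 0\le j\le M)$. Put
\[
 \tilde K_t(x,y)=K(x,y)-\int K(x,\cdot)\,d\mu_t,\qquad
 \zeta^i_t=\frac1N\sum_{j=1}^N\tilde K_t(X^i_t,X^j_t).
\]

\begin{theorem}\label{thm:chaos}
Under Assumption~\ref{as:lip}, for all $t\le T$, $k\le N$ and $M\ge1$,
\begin{equation}\label{eq:global}
 H\big(\Law(\X_t)\,|\,\mu_t^{\otimes N}\big)+NE|\zeta^1_t|^2\le C,\qquad
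 H\big(P^{N,k}_M\,|\,P_M^{\otimes k}\big)\le C\,\frac{k\sqrt M}N .
\end{equation}
If moreover $\nabla_zb$ exists and is Lipschitz in $z$, uniformly in $(t,x)$, then
\begin{equation}\label{eq:local}
 H\big(P^{N,k}_M\,|\,P_M^{\otimes k}\big)\le C\,\frac{k^2M}{N^2}.
\end{equation}
\end{theorem}

The proof of \eqref{eq:global} combines Theorem~\ref{thm:entropy} with the change of
measure used in \cite{JW}. For \eqref{eq:local} we use Lacker's hierarchy and his
two-pass argument \cite{La23}, a Taylor expansion as in \cite{AL}, and a weighted
sum over the hierarchy, an idea found in \cite{Wa}. To get the right power of $M$,
the pedestrians added along the hierarchy are observed only once. This is why
Theorem~\ref{thm:entropy} allows different sets $\mathcal T_i$.

\begin{proof}
\emph{Step 1: the global bound.} Under $\mu_s^{\otimes N}$, Hoeffding's inequality,
conditionally on the first coordinate, bounds the mean of $\exp(cN|\zeta^1_s|^2)$ by
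$C$. Write $H^N(s)=H(\Law(\X_s)|\mu_s^{\otimes N})$. By \eqref{eq:DV},
$NE|\zeta^1_s|^2\le C(1+H^N(s))$. Theorem~\ref{thm:entropy} gives $H^N\le CN$ and
\[
 H^N(t)\le C\int_0^t(t-s)^{-1/2}\big(1+H^N(s)\big)ds .
\]
Gr\"onwall's lemma proves the first bound in \eqref{eq:global}.

\emph{Step 2: the hierarchy.} For $0\le l\le N-k$, let $O^l_t$ consist of the
positions of pedestrians $1,\dots,k$ at the grid times up to $t$, and of pedestrians
$1,\dots,k+l$ at time $t$. Let $H_l(t)$ be the entropy of its law relative to that
for independent copies of $Y$. It increases with $l$. Let $\eta^i_s$ be the
conditional mean, given $O^l_s$, of the difference between $v^i_s$ and the
mean-field feedback at $X^i_s$. Put $e_l(s)=\max_{i\le k+l}E|\eta^i_s|^2$.

Let $k_*=\lceil k\sqrt M\rceil$ and $\chi(s)=M^{-1/2}(\bar s-s)^{-1/2}$, where
$\bar s$ is the next grid time. Then $\int_0^T\chi=2\sqrt T$.
Theorem~\ref{thm:entropy}, applied to the first $k+l$ pedestrians, gives
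\begin{equation}\label{eq:hier}
 H_l(t)\le C(k_*+l)\int_0^t\big(\chi(s)+(t-s)^{-1/2}\big)e_l(s)\,ds .
\end{equation}
By Step 1, $e_l\le C/N$. Hence
\begin{equation}\label{eq:crude}
 H_l\le C(k_*+l)/N,
\end{equation}
which for $l=0$ completes the proof of \eqref{eq:global}.

\emph{Step 3: closing the hierarchy.} Let $p=k+l\le N-2$ and $i\le p$. We omit the
time $s$. Taylor's formula gives
\[
 |\eta^i|\le C\big|E[\zeta^i|O^l]\big|+CE\big[|\zeta^i|^2\,\big|\,O^l\big].
\]
Let $\zeta'$ be the part of the sum $\zeta^i$ with $j\le p$. It is bounded and
determined by $O^l$. The other pedestrians are conditionally exchangeable, so
\[
 |\eta^i|\le C\Big(|\zeta'|+\frac1N+\big|E[\tilde K(X^i,X^{p+1})|O^l]\big|
 +\big|E[\tilde K(X^i,X^{p+1})\cdot\tilde K(X^i,X^{p+2})|O^l]\big|\Big).
\]
The last two terms would vanish if the conditional law of $(X^{p+1},X^{p+2})$ were
$\mu_s^{\otimes2}$. By Pinsker's inequality and the chain rule for entropy, their
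mean squares are at most $C(H_{l+2}-H_l)$. Expanding $|\zeta'|^2$ and using
Pinsker's inequality for the terms with three distinct indices, we get
\[
 E|\zeta'|^2\le CN^{-2}\big(p+p^2\min(1,\sqrt{H^{(3)}})\big),\qquad
 H^{(3)}:=\sup_sH\big(\Law(X^1_s,X^2_s,X^3_s)\,|\,\mu_s^{\otimes3}\big).
\]
Therefore
\begin{equation}\label{eq:e}
 e_l\le C\big((k_*+l)^\alpha N^{-2}+H_{l+2}-H_l\big)
\end{equation}
holds with $\alpha=2$. It holds with $\alpha=1$ once $H^{(3)}\le C/N^2$ is known.

\emph{Step 4: summation.} We show that \eqref{eq:e} implies
$H_0\le Ck_*^{\alpha+1}/N^2$ on $[0,T]$. By \eqref{eq:crude} we may assume
$k_*\le N/4$. Let $l_*$ be the largest even integer not exceeding $N-k$, and put
$y=\sum_l(k_*+l)^{-5}H_l$. Here and below $l$ runs through $0,2,\dots,l_*$.
Summation by parts gives
\[
 \sum_{l<l_*}(k_*+l)^{-4}(H_{l+2}-H_l)\le Cy+(k_*+l_*)^{-4}H_{l_*}.
\]
Since $k_*+l_*\ge N-1$, the bounds \eqref{eq:crude} and $e_{l_*}\le C/N$ give
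$(k_*+l_*)^{-4}(H_{l_*}+e_{l_*})\le Ck_*^{-2}N^{-2}$. Also
$\sum_l(k_*+l)^{\alpha-4}\le Ck_*^{\alpha-3}$. So \eqref{eq:hier} and \eqref{eq:e}
yield
\[
 y(t)\le Ck_*^{\alpha-3}N^{-2}+C\int_0^t\big(\chi(s)+(t-s)^{-1/2}\big)y(s)\,ds,
\]
and $y\le Ck_*^{\alpha-3}N^{-2}$ by Gr\"onwall's lemma. As $H_l\ge H_0$ and
$l_*\ge k_*$, we have $y\ge ck_*^{-4}H_0$. The claim follows.

With $\alpha=2$, $k=3$ and $M=1$, the claim gives $H^{(3)}\le C/N^2$. We may then
take $\alpha=1$, which is \eqref{eq:local}.
\end{proof}

\subsection{Optimal control of the stickiness}

As in \cite[Sect.~4]{AD}, the crowd now enters through finitely many averages. They
may include the fraction of the crowd at a given part of the wall.

\begin{assumption}\label{as:control}
The set $U$ is a compact convex subset of a Euclidean space, and $K:\Db\to\R^{d'}$
is bounded and Borel. The functions $b(t,x,z,u)\in\mathcal A(x)$, $f(t,x,z,u)$ and
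$g(x,z)$ are bounded, Borel and uniformly Lipschitz in $z$. In the variable
$u\in U$, $b$ is affine and $f$ is continuous and convex.
\end{assumption}

A \emph{strategy} is an $N$-system with progressively measurable $U$-valued
processes $u^i$ such that $v^i_t=b(t,X^i_t,z^N_t,u^i_t)$, where
$z^N_t=\frac1N\sum_jK(X^j_t)$. The filtration is arbitrary, so the planner may use
the entire past of the crowd and may randomize. The social cost is
\begin{equation}\label{eq:cost}
 J_N=E\Big[\frac1N\sum_{i=1}^N\Big(\int_0^Tf(t,X^i_t,z^N_t,u^i_t)dt
 +g(X^i_T,z^N_T)\Big)\Big],
\end{equation}
and $V_N$ is its infimum. In the mean-field type control problem there is one
pedestrian, and $z^N_t$ is replaced by $E[K(X_t)]$ in both velocity and cost. Its
value is $V$.

Let $\mathcal H(t,x,z,p)=\min_{u\in U}\{b(t,x,z,u)\cdot p+f(t,x,z,u)\}$. Given bounded
Borel paths $z,\lambda:[0,T]\to\R^{d'}$, put $\varphi=g(\cdot,z_T)+\lambda_T\cdot K$
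and consider the adjoint equation
\begin{equation}\label{eq:hjb}
 w(s)=S_{T-s}\varphi+\int_s^TS_{t-s}\Big[\mathcal H(t,\cdot,z_t,\nabla w(t))
 +\frac{\lambda_t\cdot K}{\sqrt{T-t}}\Big]dt .
\end{equation}
This is the mild form of a Hamilton--Jacobi--Bellman equation with a nonlinear
Wentzell boundary condition. Since $\mathcal H$ is Lipschitz in $p$, the iteration in
Proposition~\ref{prop:wp} gives a unique solution $w^{z,\lambda}$ with
$\|\nabla w(s)\|\le C(1+\|\lambda\|)(T-s)^{-1/2}$.

\begin{theorem}\label{thm:control}
Let Assumption~\ref{as:control} hold.
\begin{itemize}
\item[(i)] For $N\ge2$,
\[
 V-C\,\frac{\log N}{\sqrt N}\le V_N\le V+\frac C{\sqrt N}.
\]
The upper bound is achieved by feedbacks $u^i_t=\hat u(t,X^i_t)$.
\item[(ii)] Let $(X,u)$ be optimal for the mean-field problem, and let
$z_t=E[K(X_t)]$. There is $\lambda$ with $\|\lambda\|\le C$ such that,
$dt\otimes P$-a.e., $u_t$ minimizes
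$b(t,X_t,z_t,\cdot)\cdot\nabla w^{z,\lambda}(t,X_t)+f(t,X_t,z_t,\cdot)$ over $U$.
\end{itemize}
\end{theorem}

The order $N^{-1/2}$ cannot be improved on either side. To see this, take dynamics
without control or interaction, $f=0$, $K=1_\Gamma$ and
$g=\pm\min(1,|z-\mu_T(\Gamma)|)$, and apply the central limit theorem.

\begin{proof}
Let $\varpi$ be the measure $(T-t)^{-1/2}dt$ plus a unit mass at $T$. Write
$|z|_1=\int|z|d\varpi$ and $\langle\lambda,z\rangle=\int\lambda\cdot z\,d\varpi$. For
a bounded Borel path $z$, call a controlled pedestrian \emph{$z$-frozen} if
$v_t=b(t,X_t,z_t,u_t)$. Let $J$ be its cost, also computed with $z$, and let
$y_t=E[K(X_t)]$.

\emph{Step 1: feedbacks and the upper bound.} Given a $z$-frozen pedestrian, choose
a Borel function $\hat u$ with values in $U$ such that $\hat u(t,X_t)=E[u_t|X_t]$ for
a.e.\ $t$. As $b$ is affine in $u$, conditioning on $X_r$ in \eqref{eq:duh} shows
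that the $z$-frozen pedestrian with feedback $\hat u$ has the same time marginals.
Its cost is at most $J$ by Jensen's inequality.

Taking $z=y$, we see that $V$ is an infimum over feedbacks. Give one such feedback
to all $N$ pedestrians. By \eqref{eq:global}, both $E|z^N_t-z_t|$ and
$d_{TV}(\Law(X^1_t),\mu_t)$ are at most $CN^{-1/2}$, uniformly in the feedback. This
proves the upper bound.

\emph{Step 2: a multiplier for every path.} For general $z$, solve the mean-field
equation with the feedback $\hat u$. Let $\Delta_t$ be the total variation distance
between its law at time $t$ and $\Law(X_t)$. By \eqref{eq:duh},
\[
 \Delta_t\le C\int_0^t(t-s)^{-1/2}\big(\Delta_s+|y_s-z_s|\big)ds,
\]
and by Gr\"onwall's lemma we may drop $\Delta_s$ on the right. Comparing costs gives
$V\le J+L|y-z|_1$, with a constant $L$ independent of $z$.

For fixed $z$, the pairs $(y-z,J-V)\in L^1(\varpi)\times\R$ form a convex set, since
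we may randomize at time $0$. This set is disjoint from the open cone
$\{(e,a):a<-L|e|_1\}$. The Hahn--Banach theorem gives $\lambda=\lambda(z)$ with
$\|\lambda\|\le L$ such that $V\le J+\langle\lambda,y-z\rangle$ for all $z$-frozen
pedestrians. With $w=w^{z,\lambda}$, Lemma~\ref{lem:ito} gives
\begin{equation}\label{eq:verif}
 J+\langle\lambda,y\rangle=\int w(0)\,d\mu_0
 +E\int_0^T\big(b\cdot\nabla w+f-\mathcal H\big)dt .
\end{equation}
The last integrand is nonnegative. It vanishes for a measurable minimizing feedback,
for which a solution exists by Proposition~\ref{prop:wp}. Hence
\begin{equation}\label{eq:dual}
 V\le\int w^{z,\lambda(z)}(0)\,d\mu_0-\langle\lambda(z),z\rangle .
\end{equation}
In the situation of (ii) we have $y=z$ and $J=V$. Then \eqref{eq:verif} and
\eqref{eq:dual} force the integrand to vanish, which proves (ii).

\emph{Step 3: a pathwise inequality.} Fix a strategy, and let $\mathcal J$ be the
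random variable inside the expectation in \eqref{eq:cost}. For deterministic
$z,\lambda$ and $w=w^{z,\lambda}$, define the centered variable
\[
 \mathcal M(z,\lambda)=\frac1N\sum_i\Big(w(0,X^i_0)-\int w(0)\,d\mu_0
 +\int_0^T\nabla w(t,X^i_t)\cdot\sigma(X^i_t)dB^i_t\Big).
\]
For $\|\lambda\|\le L$ we have
\[
 \mathcal H(t,X^i_t,z_t,\nabla w)\le v^i_t\cdot\nabla w+f(t,X^i_t,z^N_t,u^i_t)
 +C(T-t)^{-1/2}|z^N_t-z_t|.
\]
Apply Lemma~\ref{lem:ito} to each pedestrian, average, and use \eqref{eq:dual}. For
each $z$ we obtain, almost surely,
\begin{equation}\label{eq:path}
 V\le\mathcal J+C|z^N-z|_1-\mathcal M(z,\lambda(z)).
\end{equation}

Lemma~\ref{lem:ito} with $\varphi=K$ and $F=0$ also gives
\[
 z^N_t=\int S_tK\,d\mu_0+\frac1N\sum_i\int_0^t(v^i_s\cdot\nabla)S_{t-s}K(X^i_s)\,ds
 +\xi_t,\qquad E|\xi_t|^2\le\frac CN .
\]
By \eqref{eq:schauder}, $\|\nabla S_\tau K\|\le C\tau^{-1/2}$ and
$\|\partial_\tau\nabla S_\tau K\|\le C\tau^{-3/2}$. So the middle term lies in a
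fixed ball of the H\"older space $C^{1/2}[0,T]$. Let $\mathcal Z$ be this ball,
translated by the first term. A bounded set of $a$-H\"older functions on an interval,
$0<a\le1$, has a uniform $\eps$-net with at most $\exp(C\eps^{-1/a})$ elements
\cite[Thm.~2.7.1]{VW}. Let $\mathcal Z_N\subset\mathcal Z$ be an $N^{-1/2}$-net with
at most $e^{CN}$ elements. Almost surely, \eqref{eq:path} holds for all
$z\in\mathcal Z_N$ at once. Choosing the element closest to $z^N-\xi$, we get
\begin{equation}\label{eq:max}
 V\le J_N+CN^{-1/2}+E\max_{z\in\mathcal Z_N}\big(-\mathcal M(z,\lambda(z))\big).
\end{equation}

\emph{Step 4: increments of $\mathcal M$.} On pairs with $z\in\mathcal Z$ and
$\|\lambda\|\le L$, consider the pseudo-distance
\[
 \eps=\|z-z'\|+|\lambda_T-\lambda'_T|
 +\sup_t\Big|\int_0^t\frac{\lambda_r-\lambda'_r}{\sqrt{T-r}}\,dr\Big|^{1/2}.
\]
Primes refer to $(z',\lambda')$. Clearly $\|\varphi-\varphi'\|\le C\eps$. The last
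term of \eqref{eq:hjb} contributes to $w(s)-w'(s)$ the function
\[
 R(s)=\int_s^TS_{t-s}K\cdot dI(t),\qquad
 I(t)=\int_s^t\frac{\lambda_r-\lambda'_r}{\sqrt{T-r}}\,dr,\qquad
 |I(t)|\le C\min\Big(\eps^2,\frac{t-s}{\sqrt{T-s}}\Big).
\]
Integrate by parts, and use \eqref{eq:schauder} and
$\int_0^\infty\min(\eps^2,a\tau)\tau^{-3/2}d\tau=4\eps\sqrt a$. This gives
\[
 \|R(s)\|+\|\nabla R(s)\|\le C\eps(T-s)^{-1/4}.
\]
Let $\tilde w(s)=w(s)-w'(s)-S_{T-s}(\varphi-\varphi')$. Since $\mathcal H$ is
$C(1+|p|)$-Lipschitz in $z$,
\[
 \|\nabla\tilde w(s)\|\le C\eps(T-s)^{-1/4}+C\int_s^T(t-s)^{-1/2}
 \big(\|\nabla\tilde w(t)\|+\eps(T-t)^{-1/2}\big)dt .
\]
By Gr\"onwall's lemma, $\|\nabla\tilde w(s)\|\le C\eps(T-s)^{-1/4}$, which is square
integrable. It follows from \eqref{eq:hjb} that $\|w(0)-w'(0)\|\le C\eps$.

Thus $\mathcal M(z,\lambda)-\mathcal M(z',\lambda')$ is a sum of three terms. The first
is an average of centered i.i.d.\ variables bounded by $C\eps$. The second comes
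from $\tilde w$ and is a continuous martingale with bracket at most $C\eps^2/N$. Both
are sub-Gaussian with variance parameter $C\eps^2/N$. The third comes from
$S_{T-s}(\varphi-\varphi')$. By Lemma~\ref{lem:ito} it is an average of orthogonal
continuous martingales $\mathcal N^i$, each bounded by $C\eps$. For real $a$, the
product $\prod_i(1+a\mathcal N^i)$ is then a martingale, and
$e^x\le(1+x)e^{x^2}$ for $|x|\le1/2$. Hence
\[
 E\exp\Big(a\sum_i\mathcal N^i_T\Big)\le\exp(CNa^2\eps^2)
\]
when $|a|\eps$ is small, and for the other values of $a$ this follows from
boundedness. So the third term is sub-Gaussian with the same parameter.

\emph{Step 5: chaining.} The primitive of $\lambda_t/\sqrt{T-t}$ is a
$2L$-Lipschitz function of $\sqrt{T-t}$. Covering these primitives to accuracy
$\eps^2$, and $\mathcal Z$ and $\lambda_T$ to accuracy $\eps$, shows that our set of
pairs has metric entropy at most $C\eps^{-2}$. Its subset
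$\{(z,\lambda(z)):z\in\mathcal Z_N\}$ has metric entropy at most
$C\min(\eps^{-2},N)$. Dudley's inequality \cite[Cor.~2.2.8]{VW} bounds the expected
maximum of a centered process with sub-Gaussian increments by the integral of the
square root of the metric entropy. So the last term in \eqref{eq:max} is at most
\[
 \frac C{\sqrt N}\int_0^C\min\big(\eps^{-1},\sqrt N\big)\,d\eps
 \le C\,\frac{\log N}{\sqrt N}.\qedhere
\]
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{A wall that is stickier when crowded}

In \eqref{eq:mf} let $K(x,y)=1_\Gamma(y)$ and $b=-\theta(z)(1_\Gamma n)(x)$. Here
$\theta$ is smooth, positive and constant near $\pm\infty$, with $\theta(z)=2-z$ on
$[0,1]$. Suppose that the crowd starts at the wall, $\mu_0(\Gamma)=1$.

\begin{theorem}\label{thm:sharp}
In this example let $N\to\infty$, with $k=k_N\le N$ and $M=M_N$. Then
\[
 d_{TV}\big(P^{N,k}_M,P_M^{\otimes k}\big)\longrightarrow
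 \begin{cases}0&\text{if }k\sqrt M/N\to0,\\ 2&\text{if }k\sqrt M/N\to\infty.\end{cases}
\]
In particular, the distance between the path laws of $X^1$ and $Y$ tends to its
maximal value $2$.
\end{theorem}

\begin{proof}
The first case follows from \eqref{eq:global}. In the second case $h:=T/M\to0$ and
$N\sqrt h/k\to0$. Let
\[
 \zeta_s=N^{-1/2}\sum_{j=1}^N\big(1_\Gamma(X^j_s)-\mu_s(\Gamma)\big).
\]
The velocity $v^i_s$ exceeds the mean-field feedback by
$N^{-1/2}\zeta_s(1_\Gamma n)(X^i_s)$. We construct a test that detects $\zeta$.

\emph{Step 1: one-pedestrian estimates.} Let $\tau=r-s$ be small. By \eqref{eq:rem},
$\nabla Q_{s,r}1_\D=\nabla S_\tau1_\D+O(1)$. The function
$S_\tau1_\D=1-S_\tau1_\Gamma$ vanishes on $\Gamma$. So \eqref{eq:dir} and
\eqref{eq:S} give
\begin{equation}\label{eq:1D}
 c\tau^{-1/2}\le-\partial_nQ_{s,r}1_\D\le C\tau^{-1/2}\ \text{ on }\Gamma,\qquad
 |\sigma\nabla Q_{s,r}1_\D|\le C+C\tau^{-1/2}1_\D e^{-c\delta^2/\tau}.
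\end{equation}
For $\varphi=1_{\{0<\delta<a\}}$ we have $S_\tau\varphi=0$ and
$|\nabla S_\tau\varphi|\le C\tau^{-1/2}\min(1,a^2/\tau)$ on $\Gamma$. The velocities
vanish off $\Gamma$, so Lemma~\ref{lem:ito} gives $P(0<\delta(X^i_s)<a)\le Ca$. In the
same way $P(X^i_s\in\D)\le C\sqrt s$. By \eqref{eq:1D},
\begin{equation}\label{eq:var}
 E|\sigma\nabla Q_{s,r}1_\D|^2(X^i_s)\le C\tau^{-1/2}.
\end{equation}
These estimates also hold for $Y$.

\emph{Step 2: the test statistic.} Fix small $0<\eps<t$. Let $I$ be the union of the
grid intervals contained in $[t,t+\eps]$, and put
\[
 R=\frac{\sqrt{Nh}}k\sum_{i\le k}\ \sum_{[jh,jh+h]\subset I}
 \big(1_\D(X^i_{jh+h})-Q_{jh,jh+h}1_\D(X^i_{jh})\big).
\]
This is a function of the observations. By \eqref{eq:duh},
\[
 R=\mathcal M-\int_I\zeta_s\xi_s\,ds,\qquad
 \xi_s=-\frac{\sqrt h}k\sum_{i\le k}\big(1_\Gamma\,\partial_nQ_{s,\bar s}1_\D\big)(X^i_s),
\]
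where $\mathcal M$ is a sum of orthogonal martingale increments. By \eqref{eq:var},
$E\mathcal M^2\le CN\sqrt h/k\to0$. For independent copies of $Y$ only the martingale
is present. So $R\to0$ in probability under $P_M^{\otimes k}$.

By \eqref{eq:1D}, $\xi_s\le C\sqrt{h/(\bar s-s)}$, a deterministic function with
integral at most $C\eps$ over $I$. Also, $\xi_s$ is at least $c$ times the fraction of
the $k$ pedestrians at the wall. Markov's inequality gives
$P(\int_I\xi_sds<c_1\eps)\le C\sqrt t$ for large $N$, with a constant $c_1>0$.

\emph{Step 3: the signal.} By \eqref{eq:global}, $E\zeta_s^2\le C$. By
Theorem~\ref{thm:entropy}, the law of $(\X_t,\X_s)$ therefore has entropy at most $C$
relative to that of $N$ independent copies of $Y$, uniformly in $s>t$ and $N$. By
the last inequality in \eqref{eq:DV}, an event of small probability for the copies
has small probability for $\X$, uniformly in $N$.

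For small $t$ we have $0<\mu_t(\Gamma)<1$, by Step 1 and \eqref{eq:low}. So for the
copies, $\zeta_t$ has a nondegenerate Gaussian limit. For the copies, also, the
variance of $\zeta_s-\zeta_t$ is at most $P(1_\Gamma(Y_s)\ne1_\Gamma(Y_t))$. This
tends to $0$ as $s\downarrow t$, because paths are continuous and
$Q_{t,s}(x,\D)\le C\sqrt{s-t}$ for $x\in\Gamma$. Transferring both facts to $\X$, and
using $E\zeta_s^2\le C$, we obtain
\[
 \lim_{a\downarrow0}\limsup_NP(|\zeta_t|<a)=0,\qquad
 \Omega(\eps):=\sup_N\sup_{t\le s\le t+\eps}E|\zeta_s-\zeta_t|\to0
 \quad\text{as }\eps\downarrow0 .
\]
Since $E\int_I|\zeta_s-\zeta_t|\xi_sds\le C\eps\,\Omega(\eps)$, it follows that
\[
 \limsup_NP\big(|R|<c_1\eps a/2\big)\le
 C\sqrt t+\limsup_NP(|\zeta_t|<a)+C\,\Omega(\eps)/a .
\]
The right side is made arbitrarily small by choosing $t$, then $a$, then $\eps$.
Under $P_M^{\otimes k}$ the probability of the same event tends to $1$. This proves
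the second case. For the last statement take $k=1$ and $M=N^3$.
\end{proof}

\begin{remark}
The exponent $1/2$ in \eqref{eq:entropy} is optimal. Suppose that the inequality
held with $(\bar s_i-s)^{-\alpha}$ for some $0<\alpha<1/2$. In this example it would
give $H(P^{N,1}_M|P_M)\le CM^\alpha/N$. Choosing $M$ with
$M^\alpha\ll N\ll\sqrt M$ contradicts Theorem~\ref{thm:sharp}.
\end{remark}

\subsection{A problem with quadratic control cost}

Let $u=(\beta,\theta)\in U=\{|\beta|\le\Lambda\}\times[1/\Lambda,\Lambda]$, and
\[
 b=\sigma\beta-\theta1_\Gamma n,\qquad
 f=\tfrac12|\beta|^2+\tfrac12(\theta-\theta_0)^2,\qquad g=G(z).
\]
Here $\theta_0\in[1/\Lambda,\Lambda]$ is the natural release rate. The function $G$
is convex with Lipschitz gradient on a closed ball containing the range of $K$. For
$p\in\R^{d'}$, let $w^p$ solve \eqref{eq:hjb} with $\varphi=p\cdot K$ and without the
term in $\lambda$. The minimum in $\mathcal H$ is attained only at $u^p$, given by
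\begin{equation}\label{eq:opt}
 \beta^p=\operatorname{proj}_{\{|\beta|\le\Lambda\}}(-\sigma\nabla w^p),\qquad
 \theta^p=\operatorname{proj}_{[1/\Lambda,\Lambda]}(\theta_0+1_\Gamma\partial_nw^p).
\end{equation}
So a pedestrian leaves the wall faster when the cost-to-go increases towards the wall.

\begin{proposition}
For some $p$, the feedback \eqref{eq:opt} is optimal for the mean-field problem. Let
$\mu_t$ be its time marginals. Then $0\le V_N-V\le C/N$, and every strategy satisfies
\[
 \int_0^TH\big(\Law(\X_t)\,|\,\mu_t^{\otimes N}\big)dt\le C\big(1+N(J_N-V_N)\big).
\]
\end{proposition}

\begin{proof}
By Gr\"onwall's lemma,
$\|\nabla w^p(s)-\nabla w^{p'}(s)\|\le C|p-p'|(T-s)^{-1/2}$. Let $z(p)$ be the mean
of $K(X_T)$ under the feedback $u^p$. It is continuous in $p$, by \eqref{eq:duh} and
dominated convergence. Brouwer's theorem gives $\hat z$ with $\hat z=z(p)$ for
$p=\nabla G(\hat z)$. Let $\hat J$ be the mean-field cost of $u^p$. Use
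$G(z)\ge G(\hat z)+p\cdot(z-\hat z)$, Lemma~\ref{lem:ito} for $w^p$ as in
\eqref{eq:verif}, and the strong convexity of $f$. For every strategy this gives
\[
 J_N\ge\hat J+\frac1{2N}\sum_iE\int_0^T|u^i_s-u^p(s,X^i_s)|^2ds .
\]
The same computation for the mean-field problem gives $V=\hat J$. If all pedestrians
use $u^p$, they are independent, so $Ez^N_T=\hat z$ and $E|z^N_T-\hat z|^2\le C/N$.
Hence $V_N\le V+C/N$. Finally, integrate \eqref{eq:intro} over $t$ and insert the last
display.
\end{proof}

\section{Conclusion and discussion}

The stickiness of a wall can be controlled, and can depend on the crowd, without
losing the mean-field description. Under the assumptions above, the equations are
well posed for measurable feedbacks and the planner's optimal cost converges.
Theorem~\ref{thm:entropy} takes over the role of Girsanov's theorem. There is one
real difference from interaction in the drift. An observer who follows a single
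pedestrian closely enough can detect the fluctuations of the whole crowd. In the
example of Theorem~\ref{thm:sharp}, the threshold is of order $N^2$ observations.

Some questions remain open. We do not know whether the logarithm in
Theorem~\ref{thm:control} is needed. Our constants depend on $\Lambda$, so the
limiting cases of absorption and instantaneous reflection are not covered. Control
of the diffusion coefficient, the other extension proposed in \cite{AD}, is not
treated. The same interpolation would formally give it the weight $(t-s)^{-1}$,
which is not integrable.

\end{document}
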